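# Bounded coderivative conditions for set optimization with variable domination structures under linear growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary optimality conditions for set optimization problems in Asplund spaces with a variable domination structure. The coderivative rule of Köbis, Le, Tammer and Yao for strongly minimal solutions with respect to the upper set relation rests on a cone hypothesis which fails for every constant generating convex cone. We replace this hypothesis by a linear growth bound along one ray and remove their alliedness assumption. Growth constant zero recovers their theorem. For a positive constant, and under a compactness condition on dominating points, we obtain a convexified rule whose coderivative elements are bounded by that constant. Under calmness, the same compactness condition and a metric inequality, every Fréchet normal to the dominated set is a multiplier. We also treat weakly minimal solutions for upper Lipschitz objectives (upper relation) and Lipschitz objectives (lower relation), again under a compactness condition. Examples show that the convex hull, the growth bound and the compactness condition cannot be omitted from the main theorem.

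*2020 Mathematics Subject Classification.* 90C46, 49J53, 54C60.

*Key words and phrases.* Set optimization, variable domination structure, set relation, coderivative, calmness, mean value inequality, Asplund space.

## 1. Introduction

In the set approach to set optimization, decisions are compared through their entire outcome sets. The upper set relation models a comparison of worst cases, and the lower one a comparison of best cases. If preferences depend on the outcome, the ordering cone is replaced by a domination map $\mathcal K:Y\rightrightarrows Y$. We consider the problem

$$(P_{\mathcal K})\qquad \mathcal K-\operatorname*{Min}_{x\in\Omega}F(x),$$

where $F:X\rightrightarrows Y$ acts between Asplund spaces and $\Omega\subseteq X$ is closed.

Set relations with variable structures were introduced by Eichfelder and Pilecka [8]. Coderivative conditions for the vector approach with such structures are given in [5, 7]. For the set approach with a fixed cone, Bouza, Quintana, Tammer and Tuan [2] proved convexified Fermat rules for weakly minimal solutions, assuming a solid cone and a locally Lipschitz objective. Also for fixed cones, Durea and Florea [4] studied ideal solutions, and Ha [9] studied strictly efficient ones.

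The work closest to ours is that of Köbis, Le, Tammer and Yao [12]. Put $H(x)=\bigcup_{y\in F(x)}(y-\mathcal K(y))$. Their Theorem 5.13 gives a coderivative rule at a strongly minimal solution $\bar x$ with respect to (w.r.t.) the upper relation. Besides alliedness and qualification conditions, it assumes that, for some neighborhood $U$ of $\bar x$,

$$H(U)-\bigcap_{x\in U}H(x)\quad\text{is a proper cone.}\tag{1.1}$$

This hypothesis excludes the orders given by $\mathbb R^m_+$ and $\ell_2^+$, and even scalar minimization (Proposition 3.4). Without it, $H$ may be open at a solution, so the openness argument of [12] is unavailable. We use a mean value inequality instead and obtain three results.

* Theorem 5.3 replaces (1.1) by the requirement that $H(x)$ advance along one ray by at most $\tau\|x-\bar x\|$. It retains the qualification conditions of [12], drops alliedness and admits a constraint. The case $\tau=0$ contains [12, Theorem 5.13]. For $\tau>0$ we add a compactness condition, and the rule involves a convex hull of coderivative elements of norm at most $\tau$.
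* Theorem 5.5 shows that the multiplier can be prescribed. Under calmness of $H$, the compactness condition and a metric inequality, every Fréchet normal to $H(\bar x)$ at the given point of $F(\bar x)$ is a multiplier. For transitive structures, so is every limiting normal. For a class of convex problems this yields a characterization of strong minimality (Corollary 5.6).
* Theorem 5.8 concerns weakly minimal solutions for both relations and needs no closedness or coderivative of $\mathcal K$. Apart from a compactness condition, it assumes that $F$ is upper Lipschitz at $\bar x$ (upper relation) or Lipschitz around $\bar x$ (lower relation). Its multipliers are nonzero under a local solidity condition.

In the first two results the domination sets need not be convex, conical or solid.

Section 2 collects our tools. Section 3 presents the solution concepts and the growth condition. Section 4 contains the mean value inequality and two further lemmas. The optimality conditions and the examples are in Section 5.

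## 2. Preliminaries

Throughout, $X$ and $Y$ are Asplund spaces, and products carry the sum norm. We write $B(x,r)$ for an open ball, $d(\cdot,S)$ for the distance to $S$, $\iota_S$ for the indicator function, $\overline{\rm co}^*$ for the weak\* closed convex hull, and $K^+$ for the positive dual cone.

For $p\in S$ and $\varepsilon\ge0$, let

$$\hat N_\varepsilon(S,p)=\Big\{p^*:\ \limsup_{S\ni q\to p}\frac{\langle p^*,q-p\rangle}{\|q-p\|}\le\varepsilon\Big\}.$$

The Fréchet normal cone is $\hat N=\hat N_0$, and $\hat\partial$ denotes the Fréchet subdifferential. The limiting normal cone $N(S,p)$ consists of the weak\* limits of sequences $p_n^*\in\hat N_{\varepsilon_n}(S,p_n)$ with $S\ni p_n\to p$ and $\varepsilon_n\to0$. For closed sets in Asplund spaces one may take $\varepsilon_n=0$. The coderivative of a map $\Phi$ is

$$D^*\Phi(x,y)(y^*)=\{x^*:\ (x^*,-y^*)\in N(\operatorname{Gr}\Phi,(x,y))\}.$$

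The map $\Phi^{-1}$ is partially sequentially normally compact (PSNC) at $(y,x)$ if, for Fréchet normals $(x_n^*,y_n^*)$ to $\operatorname{Gr}\Phi$ at points tending to $(x,y)$, the relations $\|x_n^*\|\to0$ and $y_n^*\xrightarrow{w^*}0$ imply $\|y_n^*\|\to0$.

**Definition 2.1.** Let $S_1,\dots,S_k$ be closed sets containing $p$.

(i) They are *allied* at $p$ if, for Fréchet normals $p_{in}^*$ to $S_i$ at points tending to $p$, the relation $\|\sum_ip_{in}^*\|\to0$ implies $\|p_{in}^*\|\to0$ for each $i$.

(ii) They satisfy the *metric inequality* at $p$ if $d(q,\bigcap_iS_i)\le\kappa\sum_id(q,S_i)$ for some $\kappa$ and all $q$ near $p$.

We use Ekeland's principle and the following facts about Asplund spaces.

**(F1)** Bounded sequences in the dual have weak\* convergent subsequences.

**(F2)** Let $\varphi$ be lower semicontinuous, $g$ Lipschitz, $p^*\in\hat\partial(\varphi+g)(p)$ and $\gamma>0$. Then there are $p_1,p_2\in B(p,\gamma)$, $p_1^*\in\hat\partial\varphi(p_1)$ and $p_2^*\in\hat\partial g(p_2)$ with $\|p_1^*+p_2^*-p^*\|\le\gamma$. This is Fabian's fuzzy sum rule [13, Theorem 2.33].

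**(F3)** Alliedness implies the metric inequality [6, Theorem 4.1], and the metric inequality implies $N(\bigcap_iS_i,p)\subseteq\sum_iN(S_i,p)$ [14].

**Definition 2.2.** Let $\bar y\in\Phi(\bar x)$ and $L\ge0$.

(i) $\Phi$ is *upper Lipschitz* at $\bar x$ with constant $L$ if $d(y,\Phi(\bar x))\le L\|x-\bar x\|$ for all $x$ near $\bar x$ and all $y\in\Phi(x)$. It is *calm* at $(\bar x,\bar y)$ if this is required only for $y$ near $\bar y$.

(ii) $\Phi$ is *Lipschitz* around $\bar x$ with constant $L$ if $d(y,\Phi(x'))\le L\|x-x'\|$ for all $x,x'$ near $\bar x$ and all $y\in\Phi(x)$. It has the *Aubin property* around $(\bar x,\bar y)$ if this is required only for $y$ near $\bar y$.

Our compactness condition is a variant of the inner semicompactness used in chain rules [13].

**Definition 2.3.** A nonempty compact set $M\subseteq Y$ *attracts* a map $A$ at $\bar p\in\operatorname{Dom}A$ if, for every $\gamma>0$, the set $A(p)$ meets $M+B(0,\gamma)$ for all $p\in\operatorname{Dom}A$ near $\bar p$.

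## 3. Solution concepts and the growth condition

The following assumptions hold from now on: $\Omega$ and $\operatorname{Gr}F$ are closed, $F$ has nonempty values on $\Omega$, and $0\in\mathcal K(y)$ for all $y$.

### 3.1. Set relations and solutions

For $t\in\{l,u\}$ put

$$\theta_l=1,\quad\theta_u=-1,\qquad G_t(y)=y+\theta_t\mathcal K(y),\qquad H_t(x)=G_t(F(x)).$$

The lower and upper relations of [8, 12] are

$$A\preccurlyeq_l^{\mathcal K}B\iff B\subseteq G_l(A),\qquad A\preccurlyeq_u^{\mathcal K}B\iff A\subseteq G_u(B).$$

We call $G_t$ *transitive* if $z\in G_t(y)$ implies $G_t(z)\subseteq G_t(y)$. We call it *antisymmetric* if $z\in G_t(y)$ and $y\in G_t(z)$ imply $y=z$.

To treat both relations together, given $\bar x,x\in\Omega$ we write

$$(a,b)=(\bar x,x)\ \text{ if }t=u,\qquad(a,b)=(x,\bar x)\ \text{ if }t=l.\tag{3.1}$$

Then $F(x)\preccurlyeq_t^{\mathcal K}F(\bar x)$ means $F(b)\subseteq H_t(a)$. Put $A_t(x)=F(b)\setminus\operatorname{int}H_t(a)$ for $x\in\Omega$, and $A_t(x)=\emptyset$ otherwise.

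**Definition 3.1.** With respect to $\preccurlyeq_t^{\mathcal K}$, a point $\bar x\in\Omega$ is

(i) *strongly minimal* if $F(\bar x)\preccurlyeq_t^{\mathcal K}F(x)$ for all $x\in\Omega$;

(ii) *minimal* if $x\in\Omega$ and $F(x)\preccurlyeq_t^{\mathcal K}F(\bar x)$ imply $F(\bar x)\preccurlyeq_t^{\mathcal K}F(x)$;

(iii) *weakly minimal* if $A_t(x)\ne\emptyset$ for all $x\in\Omega$.

For a constant solid convex cone, (iii) is the usual notion, with $x=\bar x$ included in the test. Local solutions are covered by intersecting $\Omega$ with a closed ball around $\bar x$.

**Proposition 3.2.** *A minimal solution $\bar x$ w.r.t. $\preccurlyeq_t^{\mathcal K}$ is weakly minimal in each of the following cases.*

(i) *Some function $\lambda:Y\to\mathbb R$ without local maximizers attains its maximum over $F(\bar x)$ at a point $\bar y$, and $\lambda(z)\le\lambda(y)$ whenever $z\in G_t(y)$.*

(ii) *$G_t$ is transitive and antisymmetric, and some $\bar y\notin\operatorname{int}H_t(\bar x)$ satisfies $F(\bar x)\cap G_t^{-1}(\bar y)=\{\bar y\}$.*

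*Proof.* Suppose $F(b)\subseteq\operatorname{int}H_t(a)$ for some $x\in\Omega$. Minimality gives $F(a)\subseteq H_t(b)$. Since $\bar x\in\{a,b\}$, there is $z\in F(b)$ with $\bar y\in G_t(z)$.

In case (i), the two inclusions give $\lambda\le\lambda(\bar y)\le\lambda(z)$ on $H_t(a)$. This set is a neighborhood of $z$, so $z$ is a local maximizer, a contradiction.

In case (ii), transitivity gives $H_t(a)=H_t(b)=H_t(\bar x)$. Thus $z\in G_t(y)$ for some $y\in F(\bar x)$. Then $\bar y\in G_t(y)$, so $y=\bar y$, and antisymmetry gives $z=\bar y$. Hence $\bar y\in\operatorname{int}H_t(\bar x)$, a contradiction. □

Case (i) needs no transitivity. It applies, with a linear $\lambda$, whenever $F(\bar x)$ is compact and all sets $\mathcal K(y)$ lie in one closed half-space whose boundary contains $0$.

### 3.2. Linear growth along a ray

For the upper relation we abbreviate $G=G_u$ and $H=H_u$, and define

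$$\Gamma(x,z)=F(x)\cap G^{-1}(z),\qquad E_1=\operatorname{Gr}F\times Y,\qquad E_2=X\times\operatorname{Gr}G.$$

Note that $\operatorname{Dom}\Gamma=\operatorname{Gr}H$.

**Definition 3.3.** Let $\bar y\in F(\bar x)$, $e\in Y\setminus\{0\}$ and $\tau\ge0$. We say that $H$ has *growth at most $\tau$ along $e$* at $(\bar x,\bar y)$ if there is $\delta>0$ such that

$$x\in B(\bar x,\delta),\quad0<s<\delta,\quad\bar y+se\in H(x)\quad\Longrightarrow\quad s\le\tau\|x-\bar x\|.$$

We first compare this condition with (1.1).

**Proposition 3.4.** *Let $\bar y\in F(\bar x)$. In* (i) *and* (ii), *let $\Omega=X$ and let $\bar x$ be strongly minimal w.r.t. $\preccurlyeq_u^{\mathcal K}$.*

(i) *If (1.1) holds, then $H$ has growth at most $0$ along some $e$.*

(ii) *If $G$ is transitive and $\mathcal K(\bar y)-\mathcal K(\bar y)$ is absorbing, then (1.1) fails for every $U$.*

(iii) *If $H$ is calm at $(\bar x,\bar y)$ with constant $L$, and $d(\bar y+se,H(\bar x))\ge rs$ for some $r>0$ and all small $s>0$, then $H$ has growth at most $L/r$ along $e$.*

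*Proof.* Let $C$ be the set in (1.1).

(i) Choose $e\notin C$. Since $\bar y\in H(x)$ for all $x$, an inclusion $\bar y+se\in H(U)$ with $s>0$ would give $se\in C$, hence $e\in C$.

(ii) Transitivity gives $G(\bar y)\subseteq H(x)$ for all $x$. Thus $C\supseteq\mathcal K(\bar y)-\mathcal K(\bar y)$, and the only absorbing cone is $Y$.

(iii) For $x$ near $\bar x$ and small $s>0$ with $\bar y+se\in H(x)$, we have $rs\le d(\bar y+se,H(\bar x))\le L\|x-\bar x\|$. □

For instance, let $\mathcal K\equiv K$ be a convex cone containing $B(e,r)$, let $F$ be upper Lipschitz at $\bar x$, and let $F(\bar x)\cap(\bar y+\operatorname{int}K)=\emptyset$. Then (iii) applies, because $\bar y+sB(e,r)$ misses $H(\bar x)$.

The next result gives conditions on the data that imply several later hypotheses.

**Proposition 3.5.** *Let $\operatorname{Gr}G$ be closed, $F(\bar x)$ compact, $\bar y\in F(\bar x)$, and $F$ upper Lipschitz at $\bar x$ with constant $L$. Then $M=\Gamma(\bar x,\bar y)$ attracts $\Gamma$ at $(\bar x,\bar y)$.*

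*Suppose also that $G$ has the Aubin property with constant $m$ around $(y,\bar y)$ for every $y\in M$. Then $H$ is calm at $(\bar x,\bar y)$ with constant $mL$, and $E_1,E_2$ are allied at $(\bar x,y,\bar y)$ for every $y\in M$.*

*Proof.* The set $M$ is compact and contains $\bar y$. Let $(x_n,z_n)\to(\bar x,\bar y)$ and $y_n\in\Gamma(x_n,z_n)$. For large $n$, choose $y_n'\in F(\bar x)$ with $\|y_n-y_n'\|\le L\|x_n-\bar x\|$. Along a subsequence, $y_n$ and $y_n'$ tend to a point of $M$. Under the Aubin property, this subsequence eventually satisfies

$$d(z_n,H(\bar x))\le d(z_n,G(y_n'))\le mL\|x_n-\bar x\|.$$

Since the sequence was arbitrary, attraction and calmness follow.

Fréchet normals $(s^*,v^*)$ to $\operatorname{Gr}G$ near $(y,\bar y)$ satisfy $\|s^*\|\le m\|v^*\|$ [13, Theorem 1.43]. If a sum $(x_n^*,-t_n^*,0)+(0,s_n^*,v_n^*)$ of normals to $E_1$ and $E_2$ tends to $0$, then $x_n^*,v_n^*\to0$, hence $s_n^*\to0$ and $t_n^*\to0$. This is alliedness. □

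## 4. A mean value inequality with bounded subgradients

The following lemma is a variant of the mean value inequalities of Zagrodny [15] and Clarke and Ledyaev [3]. A related Lipschitz penalty appears in [10], and the use of calmness to bound dual elements is a known pattern, see [1]. Here a lower estimate centered at one endpoint controls the norm of the subgradient.

**Lemma 4.1.** *Let $V$ be an Asplund space and $\varphi:X\times V\to\mathbb R\cup\{+\infty\}$ lower semicontinuous. Let $a,b\in X$, $v_0\in V$, $\tau\ge0$ and $\eta,\rho>0$ satisfy $\tau\|b-a\|<\eta\rho$. Suppose that $\varphi(b,v_0)\le0$ and*

$$\varphi(x,v)\ge-\tau\|x-a\|\quad\text{whenever }\|(x,v)-(b,v_0)\|\le\rho.$$

*Then there are $p\in B((b,v_0),\rho)$ and $(x^*,v^*)\in\hat\partial\varphi(p)$ with*

$$\|x^*\|\le\tau+2\eta,\qquad\|v^*\|\le2\eta,\qquad\langle x^*,b-a\rangle\le3\eta\|b-a\|.$$

*Proof.* Put $c=\|b-a\|$ and

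$$h(x)=\min_{0\le s\le1}\big\{\tau\|x-a-s(b-a)\|+\eta c(1-s)\big\}.$$

The function $h$ is convex and $\tau$-Lipschitz, $h(b)=0$, and $h(x)\ge\tau\|x-a\|-\tau c$. So $\varphi+h\ge-\tau c$ on the closed ball of radius $\rho$ around $(b,v_0)$. Ekeland's principle gives a point $\hat p=(\hat x,\hat v)$ which minimizes $\varphi+h+\eta\|\cdot-\hat p\|$ on this ball and satisfies

$$\varphi(\hat p)+h(\hat x)+\eta\|\hat p-(b,v_0)\|\le0.$$

Consequently $\|\hat p-(b,v_0)\|\le\tau c/\eta<\rho$ and $h(\hat x)\le\tau\|\hat x-a\|$.

We claim that

$$-\langle h^*,b-a\rangle\le\eta c\quad\text{for all }x'\text{ near }\hat x\text{ and all }h^*\in\partial h(x').\tag{4.1}$$

This is trivial if $c=0$. If $c>0$, then $h(x')<\tau\|x'-a\|+\eta c$ for $x'$ near $\hat x$. The minimum defining $h(x')$ is therefore attained at some $s>0$. For $0<\sigma\le s$, the choice $s-\sigma$ gives $h(x'-\sigma(b-a))\le h(x')+\eta c\sigma$, which proves (4.1).

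Apply (F2) at the local minimizer $\hat p$, with sufficiently small $\gamma\le\eta$, and then the convex sum rule to $h+\eta\|\cdot-\hat p\|$. We obtain $p\in B((b,v_0),\rho)$, $(x^*,v^*)\in\hat\partial\varphi(p)$ and $h^*$ as in (4.1) with $\|x^*+h^*\|\le2\eta$ and $\|v^*\|\le2\eta$. Since $\|h^*\|\le\tau$, the assertion follows. □

The next lemma converts such inequalities into a dual condition.

**Lemma 4.2.** *Let $\bar x\in\Omega$, let $D_n$ be nonempty subsets of one bounded subset of $X^*$, and let $0<\varepsilon_n\to0$. Suppose that, for every $n$ and every $x\in\Omega$ in a neighborhood of $\bar x$ depending on $n$, some $x^*\in D_n$ satisfies $\langle x^*,x-\bar x\rangle\ge-\varepsilon_n\|x-\bar x\|$. Let $D$ be the set of weak\* limits of sequences $x_k^*\in D_{n_k}$ with $n_k\to\infty$. Then*

$$0\in N(\Omega,\bar x)+\overline{\rm co}^*D.$$

*Proof.* Let $\sigma_n$ be the support function of $D_n$. The point $\bar x$ locally minimizes $\sigma_n(x-\bar x)+\varepsilon_n\|x-\bar x\|$ over $\Omega$. Every subgradient of a sublinear function is a minorant of it. Hence (F2) gives $x_n\in\Omega\cap B(\bar x,\varepsilon_n)$ and $q_n^*\in\hat N(\Omega,x_n)$ with

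$$\langle-q_n^*,u\rangle\le\sigma_n(u)+2\varepsilon_n\|u\|\qquad(u\in X).$$

The sequence $(q_n^*)$ is bounded, so along a subsequence $q_n^*\xrightarrow{w^*}q^*\in N(\Omega,\bar x)$.

Fix $u$ and choose $x_n^*\in D_n$ with $\langle x_n^*,u\rangle\ge\sigma_n(u)-\varepsilon_n$. A further subsequence converges weak\* to some $x^*\in D$, and $\langle-q^*,u\rangle\le\langle x^*,u\rangle$. As $u$ was arbitrary, separation yields $-q^*\in\overline{\rm co}^*D$. □

For $\emptyset\ne S\ne Y$, put $\beta_S(z)=d(z,Y\setminus S)-d(z,S)$. This is the negative of Hiriart-Urruty's oriented distance [11], and it is $1$-Lipschitz.

**Lemma 4.3.** *Suppose $q+sB(e,r)\subseteq S$ for all $q\in S\cap B(y,\delta)$ and $0<s<\delta$. If $\|z-y\|+|\beta_S(z)|<\delta$, then $\langle z^*,e\rangle\ge r$ for every $z^*\in\hat\partial\beta_S(z)$.*

*Proof.* Let $\|z'-y\|+|\beta_S(z')|<\delta$ and $0<s<\delta$. We show that

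$$\beta_S(z'+se)\ge\beta_S(z')+sr.\tag{4.2}$$

If $\beta_S(z')>0$, then $B(z',\beta_S(z'))\subseteq S\cap B(y,\delta)$. Hence $B(z'+se,\beta_S(z')+sr)\subseteq S$, which gives (4.2).

Otherwise $d(z',S)=-\beta_S(z')$. Every $q\in S$ with $\|q-z'\|$ sufficiently close to this distance lies in $B(y,\delta)$, so $\beta_S(q+se)\ge sr$. Thus $\beta_S(z'+se)\ge sr-\|q-z'\|$, and (4.2) follows again.

For small $s$, (4.2) with $z'=z-se$ reads $\beta_S(z-se)\le\beta_S(z)-sr$. This implies the assertion. □

## 5. Optimality conditions

### 5.1. Strongly minimal solutions

Up to and including Theorem 5.5, we assume that $\operatorname{Gr}G$ is closed, $\bar x$ is strongly minimal w.r.t. $\preccurlyeq_u^{\mathcal K}$, $\bar y\in F(\bar x)$, and $M$ is a nonempty compact subset of $\Gamma(\bar x,\bar y)$. For $v^*\in Y^*$ put

$$\Lambda(v^*)=\bigcup\big\{D^*F(\bar x,y)(t^*):\ y\in M,\ t^*\in D^*G(y,\bar y)(-v^*)\big\}.$$

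In this notation, the result to be extended is the following.

**Theorem 5.1** ([12, Theorem 5.13]). *Let $\Omega=X$ and $M=\{\bar y\}$. Suppose that (1.1) holds, $E_1,E_2$ are allied at $(\bar x,\bar y,\bar y)$, $F^{-1}$ is PSNC at $(\bar y,\bar x)$, $G^{-1}$ is PSNC at $(\bar y,\bar y)$, and $D^*G(\bar y,\bar y)(0)=\{0\}$. Then $0\in\Lambda(v^*)$ for some $v^*\ne0$.*

Both of our theorems on strong minimality rest on the next statement. For a closed set $Z\subseteq Y$, let $E_Z=E_1\cap E_2\cap(X\times Y\times Z)$.

**Proposition 5.2.** *Let $M$ attract $\Gamma$ at $(\bar x,\bar y)$. Let $\tau\ge0$, $0<\varepsilon_n\to0$, $w_n^*\xrightarrow{w^*}w^*$ and $z_n\to\bar y$, where $z_n\in Z\cap H(x)$ for all $x\in\Omega$. Suppose that, for each $n$,*

$$\langle w_n^*,z-z_n\rangle\le(\tau+\varepsilon_n)\|x-\bar x\|+\varepsilon_n\|z-z_n\|\tag{5.1}$$

*for all $(x,z)$ near $(\bar x,z_n)$ with $z\in Z\cap H(x)$. Then*

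$$0\in N(\Omega,\bar x)-\overline{\rm co}^*\big\{x^*:\ \|x^*\|\le\tau,\ (x^*,0,w^*)\in N(E_Z,(\bar x,y,\bar y))\text{ for some }y\in M\big\}.\tag{5.2}$$

*Proof.* By attraction, after discarding finitely many indices, there are $\gamma_n\to0$ such that $\Gamma(b,z_n)$ meets $M+B(0,\gamma_n)$ for all $b\in\Omega\cap B(\bar x,\varepsilon_n)$. Choose $\rho_n\in(0,\varepsilon_n)$ such that (5.1) applies whenever $\|x-\bar x\|+\|z-z_n\|\le2\rho_n$. On this region the lower semicontinuous function

$$\varphi_n(x,y,z)=\iota_{E_Z}(x,y,z)-\langle w_n^*,z-z_n\rangle+\varepsilon_n\|z-z_n\|$$

is at least $-(\tau+\varepsilon_n)\|x-\bar x\|$.

Let $b\in\Omega$ satisfy $\|b-\bar x\|\le\rho_n$ and $(\tau+\varepsilon_n)\|b-\bar x\|<\varepsilon_n\rho_n$. Choose $y_b\in\Gamma(b,z_n)$ with $d(y_b,M)<\gamma_n$. Then $\varphi_n(b,y_b,z_n)=0$.

Apply Lemma 4.1 with $V=Y\times Y$, $a=\bar x$, $v_0=(y_b,z_n)$, $\eta=\varepsilon_n$, $\rho=\rho_n$ and constant $\tau+\varepsilon_n$. We obtain $p\in E_Z$ within $\rho_n$ of $(b,y_b,z_n)$ and $(x^*,y^*,z^*)\in\hat\partial\varphi_n(p)$ such that $\|y^*\|,\|z^*\|\le2\varepsilon_n$ and

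$$\|x^*\|\le\tau+3\varepsilon_n,\qquad\langle-x^*,b-\bar x\rangle\ge-3\varepsilon_n\|b-\bar x\|.$$

The subgradient inequality also gives $(x^*,0,w_n^*)\in\hat N_{3\varepsilon_n}(E_Z,p)$.

Let $D_n$ consist of the functionals $-x^*$ obtained as $b$ varies. Then Lemma 4.2 applies. Consider any weak\* convergent sequence chosen from sets $D_{n_k}$ with $n_k\to\infty$. Since $M$ is compact, a subsequence of the associated points $p$ converges to $(\bar x,y,\bar y)$ for some $y\in M$. So the negative of the weak\* limit belongs to the set in braces in (5.2). This proves (5.2). □

We can now state the main result.

**Theorem 5.3.** *Suppose that*

(a) *$H$ has growth at most $\tau$ along $e$ at $(\bar x,\bar y)$;*

(b) *for every $y\in M$, the map $F^{-1}$ is PSNC at $(y,\bar x)$, the map $G^{-1}$ is PSNC at $(\bar y,y)$, and $D^*G(y,\bar y)(0)=\{0\}$;*

(c) *either $\tau=0$, or $M$ attracts $\Gamma$ at $(\bar x,\bar y)$.*

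*Then at least one of the following holds:*

$$0\in\Lambda(v^*)\quad\text{for some }v^*\ne0\text{ with }\langle v^*,e\rangle=0,\tag{5.3}$$

$$0\in N(\Omega,\bar x)-\overline{\rm co}^*\big\{x^*\in\Lambda(v^*):\ v^*\in Y^*,\ \langle v^*,e\rangle=1,\ \|x^*\|\le\tau\big\}.\tag{5.4}$$

*In particular, if $\tau=0$, then $0\in\Lambda(v^*)$ for some $v^*\ne0$.*

*Proof.* Assume that (5.3) fails. Put $Z=\bar y+\mathbb Re$ and $E_3=X\times Y\times Z$.

*Step 1: $E_1,E_2,E_3$ are allied at $(\bar x,y,\bar y)$ for each $y\in M$.* Otherwise there are Fréchet normals

$$(x_n^*,-t_n^*,0),\qquad(0,s_n^*,v_n^*),\qquad(0,0,u_n^*)$$

to these sets, at points tending to $(\bar x,y,\bar y)$, whose sum tends to $0$ although not all three do. Here $\langle u_n^*,e\rangle=0$. The numbers $\max\{\|t_n^*\|,\|v_n^*\|\}$ cannot tend to $0$. Passing to a subsequence and rescaling, we may assume that they equal $1$, while still

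$$\|x_n^*\|\to0,\qquad\|s_n^*-t_n^*\|\to0,\qquad\|v_n^*+u_n^*\|\to0.$$

By (F1) we may also assume $t_n^*\xrightarrow{w^*}t^*$ and $v_n^*\xrightarrow{w^*}v^*$. Then

$$0\in D^*F(\bar x,y)(t^*),\qquad t^*\in D^*G(y,\bar y)(-v^*),\qquad\langle v^*,e\rangle=0.$$

Since (5.3) fails, $v^*=0$, and (b) gives $t^*=0$. The PSNC property of $F^{-1}$ yields $\|t_n^*\|\to0$, so $\|s_n^*\|\to0$. The PSNC property of $G^{-1}$ then yields $\|v_n^*\|\to0$. This contradicts the normalization.

*Step 2: (5.2) holds for any $w^*$ with $\langle w^*,e\rangle=1$.* By (a), for $(x,z)$ near $(\bar x,\bar y)$ with $z=\bar y+se\in H(x)$, we have

$$\langle w^*,z-\bar y\rangle=s\le\tau\|x-\bar x\|.$$

If $\tau=0$, this gives $(0,0,w^*)\in\hat N(E_Z,(\bar x,y,\bar y))$ for every $y\in M$, and (5.2) is immediate. If $\tau>0$, apply Proposition 5.2 with $z_n=\bar y$ and $w_n^*=w^*$. This is allowed by (c), because strong minimality gives $\bar y\in H(x)$ for all $x\in\Omega$.

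*Step 3: decomposition of the normals.* By Step 1 and (F3), each normal occurring in (5.2) can be written as

$$(x^*,0,w^*)=(x^*,-t^*,0)+(0,t^*,v^*)+(0,0,w^*-v^*),$$

with summands in the limiting normal cones to $E_1,E_2,E_3$. Hence $x^*\in\Lambda(v^*)$ and $\langle v^*,e\rangle=1$. This proves (5.4). □

**Remark 5.4.** Take $\Omega=X$ and $M=\{\bar y\}$. By Proposition 3.4(i), hypothesis (1.1) gives (a) with $\tau=0$, and then (c) is automatic. Thus Theorem 5.3 contains Theorem 5.1 and shows that its alliedness assumption is superfluous. It also contains [12, Theorem 5.14], since strong minimality for the certainly upper relation implies strong minimality for $\preccurlyeq_u^{\mathcal K}$. The normalization $\langle v^*,e\rangle=1$ survives convex combinations, so the multipliers in (5.4) cannot cancel, even for nonsolid domination sets.

Under calmness the multiplier can be chosen in advance, and no PSNC assumption is needed.

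**Theorem 5.5.** *Suppose that $M$ attracts $\Gamma$ at $(\bar x,\bar y)$, that $H$ is calm at $(\bar x,\bar y)$ with constant $L$, and that $E_1,E_2$ satisfy the metric inequality at $(\bar x,y,\bar y)$ for all $y\in M$.*

(i) *Every $w^*\in\hat N(H(\bar x),\bar y)$ satisfies*

$$0\in N(\Omega,\bar x)-\overline{\rm co}^*\{x^*\in\Lambda(w^*):\ \|x^*\|\le\tau\}\tag{5.5}$$

*with $\tau=L\|w^*\|$.*

(ii) *If $G$ is transitive, every $w^*\in N(H(\bar x),\bar y)$ satisfies (5.5) with some finite $\tau$. If also $\dim Y<\infty$, one can take $\tau=L\|w^*\|$.*

*Proof.* Choose $0<\eta_n\to0$, $H(\bar x)\ni z_n\to\bar y$ and $w_n^*\in\hat N_{\eta_n}(H(\bar x),z_n)$ with $w_n^*\xrightarrow{w^*}w^*$. In case (i), take $z_n=\bar y$ and $w_n^*=w^*$. In case (ii), transitivity and strong minimality give $H(\bar x)\subseteq H(x)$ for all $x\in\Omega$. In both cases, therefore, $z_n\in H(x)$ for all $x\in\Omega$.

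The sequence $(w_n^*)$ is bounded, so we may assume $\|w_n^*\|\to c$. We have $c=\|w^*\|$ in case (i) and whenever $\dim Y<\infty$.

Fix a large $n$ and let $(x,z)\in\operatorname{Gr}H$ be near $(\bar x,z_n)$. Calmness provides $z'\in H(\bar x)$ with $\|z-z'\|\le(L+\eta_n)\|x-\bar x\|$. Then $z'$ is near $z_n$, and

$$\begin{aligned}\langle w_n^*,z-z_n\rangle&\le\|w_n^*\|\,\|z-z'\|+2\eta_n\|z'-z_n\|\\&\le(\|w_n^*\|+2\eta_n)(L+\eta_n)\|x-\bar x\|+2\eta_n\|z-z_n\|.\end{aligned}$$

This gives (5.1) with $Z=Y$, $\tau=Lc$ and suitable $\varepsilon_n\to0$. Proposition 5.2 yields (5.2). Applying (F3) to $E_1\cap E_2$ shows that each $x^*$ occurring there lies in $\Lambda(w^*)$. □

For a class of convex problems, the resulting family of conditions is also sufficient. The class includes the maps $F(x)=\{Tx+c:(T,c)\in\mathcal U\}$, where $\mathcal U$ is a norm compact convex set of continuous affine maps.

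**Corollary 5.6.** *Let $\mathcal K\equiv K$ be a closed convex cone, let $\Omega$ be convex, and let $\bar x\in\Omega$. Suppose that $F$ has nonempty compact convex values on $X$, is upper Lipschitz at $\bar x$, and satisfies*

$$F(\lambda x+(1-\lambda)x')\subseteq\lambda F(x)+(1-\lambda)F(x')\qquad(x,x'\in X,\ 0<\lambda<1).$$

*Let $Y(w^*)$ be the set of maximizers of $w^*$ over $F(\bar x)$. Then $\bar x$ is strongly minimal w.r.t. $\preccurlyeq_u^{\mathcal K}$ if and only if*

$$0\in N(\Omega,\bar x)-\overline{\rm co}^*\bigcup_{y\in Y(w^*)}D^*F(\bar x,y)(-w^*)\qquad\text{for all }w^*\in K^+.\tag{5.6}$$

*Proof.* Let $\bar x$ be strongly minimal, $w^*\in K^+$ and $\bar y\in Y(w^*)$. Then $w^*\in\hat N(H(\bar x),\bar y)$ and $M=\Gamma(\bar x,\bar y)\subseteq Y(w^*)$. The map $G$ is Lipschitz. Its graph is invariant under the translations $(v,v)$, $v\in Y$, so $D^*G(y,\bar y)(-w^*)\subseteq\{-w^*\}$. Proposition 3.5 and Theorem 5.5(i) give (5.6).

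Conversely, assume (5.6) and fix $x'\in\Omega$. Let $(x^*,v^*)\in\hat N(\operatorname{Gr}F,(x,y))$. For $s>0$, the inclusion assumed for $F$ gives $y_s\in F(x-s(x'-x))$ and $y_s'\in F(x')$ with $y_s-y=-s(y_s'-y)$. Insert $(x-s(x'-x),y_s)$ into the normal inequality and let $s\to0$. Since $F(x')$ is bounded,

$$\max_{F(x')}v^*\ge\langle v^*,y\rangle-\langle x^*,x'-x\rangle.$$

Weak\* convergent sequences converge uniformly on compact sets, so this inequality extends to limiting normals. Hence every $x^*$ in the closed convex hull in (5.6) satisfies

$$\max_{F(x')}w^*\ge\max_{F(\bar x)}w^*-\langle x^*,x'-\bar x\rangle.$$

One such $x^*$ lies in $N(\Omega,\bar x)$, so $\max_{F(x')}w^*\ge\max_{F(\bar x)}w^*$ for all $w^*\in K^+$. As $F(x')-K$ is closed and convex, separation gives $F(\bar x)\subseteq F(x')-K$. □

### 5.2. Weakly minimal and minimal solutions

We now drop strong minimality and the closedness of $\operatorname{Gr}G$. The domination structure enters only through the following local notion.

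**Definition 5.7.** A pair $(e,r)\in Y\times(0,\infty)$ is an *interior pair* of $\mathcal K$ at $y$ if there is $\delta>0$ such that

$$k+sB(e,r)\subseteq\mathcal K(y')\quad\text{for all }y'\in B(y,\delta),\ k\in\mathcal K(y')\cap B(0,\delta),\ 0<s<\delta.$$

Let $W(y)$ be the set of all $y^*$ with $\|y^*\|\le1$ and $\langle y^*,e\rangle\ge r$ for every interior pair $(e,r)$ at $y$.

**Theorem 5.8.** *Let $t\in\{l,u\}$, let $\bar x$ be weakly minimal w.r.t. $\preccurlyeq_t^{\mathcal K}$, and let a compact set $M\subseteq F(\bar x)$ attract $A_t$ at $\bar x$. If $t=u$, let $F$ be upper Lipschitz at $\bar x$ with constant $L$. If $t=l$, let $F$ be Lipschitz around $\bar x$ with constant $L$. Then*

$$0\in N(\Omega,\bar x)+\theta_t\,\overline{\rm co}^*\big\{x^*\in D^*F(\bar x,y)(\theta_ty^*):\ y\in M,\ y^*\in W(y),\ \|x^*\|\le L\big\}.\tag{5.7}$$

*Proof.* Write $\theta=\theta_t$ and use the notation (3.1), so that $a-b=\theta(x-\bar x)$. In both cases,

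$$d(y,F(a))\le L\|x'-a\|\quad\text{for all }x,x'\text{ near }\bar x\text{ and }y\in F(x').\tag{5.8}$$

Let $\varepsilon=1/n$ with $n$ large. For every $x\in\Omega$ sufficiently near $\bar x$, we have $\|x-\bar x\|<\varepsilon$ and $L\|x-\bar x\|<\varepsilon^2$, and there is $v\in A_t(x)$ with $d(v,M)<\varepsilon$. Put

$$S=G_t\big(F(a)\cap B(v,(2L+2)\varepsilon)\big).$$

Let $(x',y)\in\operatorname{Gr}F$ be at distance at most $\varepsilon$ from $(b,v)$. By (5.8), $d(y,F(a))\le2L\varepsilon$. The points of $F(a)$ which nearly realize this distance lie in $B(v,(2L+2)\varepsilon)$, hence in $S$. Therefore

$$d(y,S)\le L\|x'-a\|.$$

In particular $S\ne\emptyset$. Since $S\subseteq H_t(a)$, we also have $v\notin\operatorname{int}S$. Thus $\beta_S$ is defined and $-\varepsilon^2\le\beta_S(v)\le0$.

Apply Lemma 4.1 to $\varphi(x',y)=\iota_{\operatorname{Gr}F}(x',y)+\beta_S(y)$ with $v_0=v$, $\tau=L$ and $\eta=\rho=\varepsilon$. Split the resulting subgradient by (F2). We obtain $p\in\operatorname{Gr}F\cap B((b,v),\varepsilon)$, $z\in B(v,\varepsilon)$, $z^*\in\hat\partial\beta_S(z)$ and $x^*$ with

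$$(x^*,-z^*)\in\hat N_{3\varepsilon}(\operatorname{Gr}F,p),\qquad\|x^*\|\le L+3\varepsilon,\qquad\langle\theta x^*,x-\bar x\rangle\ge-4\varepsilon\|x-\bar x\|.$$

Moreover $\|z^*\|\le1$ and $|\beta_S(z)|\le2\varepsilon$. Let $D_n$ consist of the functionals $\theta x^*$ obtained as $x$ varies. Lemma 4.2 applies, and it remains to identify the limits.

Let $\theta x_k^*\in D_{n_k}$, $n_k\to\infty$ and $x_k^*\xrightarrow{w^*}x^*$, with associated objects $v_k,S_k,z_k,z_k^*$. Along a subsequence, $v_k\to y\in M$ and $z_k^*\xrightarrow{w^*}z^*$. Then $\|x^*\|\le L$, $\|z^*\|\le1$ and $x^*\in D^*F(\bar x,y)(z^*)$.

Let $(e,r)$ be an interior pair at $y$ with constant $\delta$. For large $k$, each $q\in S_k\cap B(y,\delta/2)$ has the form $q=y'+\theta k'$ with $y'\in F(a_k)\cap B(v_k,(2L+2)/n_k)\subseteq B(y,\delta/2)$ and $k'\in\mathcal K(y')\cap B(0,\delta)$. Here $a_k$ is the associated point from (3.1). It follows that

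$$q+sB(\theta e,r)\subseteq G_t(y')\subseteq S_k\qquad(0<s<\delta).$$

Lemma 4.3 gives $\langle z_k^*,\theta e\rangle\ge r$ for large $k$. Hence $y^*=\theta z^*$ belongs to $W(y)$, and (5.7) follows. □

**Remark 5.9.** (i) Theorem 5.8 applies to minimal solutions under either condition of Proposition 3.2. If $F(\bar x)$ is compact, then $M=F(\bar x)$ attracts $A_t$.

(ii) If every point of $M$ has an interior pair, the multipliers in (5.7) are bounded away from zero. This follows from compactness, since an interior pair remains one at nearby points. Without interior pairs the conclusion is trivial.

(iii) Let $\dim Y<\infty$, let the values of $\mathcal K$ be convex cones, and let $\mathcal K$ be lower semicontinuous at $y$ with $\operatorname{int}\mathcal K(y)\ne\emptyset$. Each $e\in\operatorname{int}\mathcal K(y)$ belongs to an interior pair: enclose $e$ in the interior of a simplex in $\mathcal K(y)$ and perturb its vertices. Hence $W(y)\subseteq\mathcal K(y)^+\setminus\{0\}$.

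(iv) The form of (5.7) goes back to the rules of [2] for a fixed solid cone. The new features are the variable structure and, for $t=u$, a bounded rule under a Lipschitz estimate at $\bar x$ alone. The multiplier sets and compactness assumptions of [2] are formulated differently, and we do not claim to contain those rules literally.

### 5.3. Sharpness

In all examples, $\Omega=X$, $\bar x=0$, $\bar y=0$ and $M=\{0\}$. The space $Y$ is finite dimensional and $G$ is Lipschitz, so condition (b) of Theorem 5.3 holds. Except in Example 5.12(ii), the point $0$ is strongly minimal w.r.t. $\preccurlyeq_u^{\mathcal K}$.

**Example 5.10** (the convex hull and the bound).

(i) Let $X=Y=\mathbb R$, $F(x)=\{x\}$ and $\mathcal K(y)=[y-|y|,y+|y|]$. Then $G(y)=[-|y|,|y|]$, and Theorem 5.3 applies with $e=\tau=1$. The limiting normal cone to $\operatorname{Gr}G$ at the origin is $\{(s,v):|s|=|v|\}$, so $\Lambda(v)=\{-v,v\}$. The conclusion of Theorem 5.1 fails, although all its hypotheses other than (1.1) hold. In (5.4), the convex hull cannot be omitted and the bound $\tau$ cannot be lowered.

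(ii) Let $P\subseteq X^*$ be any weak\* compact set with $0\in\overline{\rm co}^*P$. Put $g(x)=\min_{p\in P}\langle p,x\rangle$, $F(x)=\{-g(x)\}$ and $\mathcal K\equiv\mathbb R_+$. Theorem 5.3 applies with $e=1$ and $\tau=\sup_{p\in P}\|p\|$. A Fréchet subgradient of $g$ at $x$ coincides with each $p\in P$ attaining $g(x)$. By [13, Theorem 1.80], $\Lambda(1)$ is the limiting subdifferential of $g$ at $0$, so $\Lambda(1)\subseteq P$. Thus every weak\* compact set whose closed convex hull contains $0$ can contain all the available coderivative elements. Taking the vertices of a simplex with $0$ in its interior shows that $n+1$ elements may be needed in $\mathbb R^n$.

**Example 5.11** (growth and attraction).

(i) Let $X=Y=\mathbb R$, $\mathcal K\equiv\mathbb R_+$ and $F(x)=\{|x|^\alpha\}$ with $0<\alpha<1$. Then $M$ attracts $\Gamma$. However, $N(\operatorname{Gr}F,(0,0))=\mathbb R\times(-\infty,0]$, and $\Lambda(v)=\emptyset$ for all $v\ne0$. So linear growth cannot be replaced by Hölder growth of any order below one.

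(ii) Let $X=\mathbb R$, $\mathcal K\equiv\mathbb R_+^2$, $F(0)=\{0\}$ and $F(x)=\{(x,x),(0,1/|x|)\}$ for $x\ne0$. The graph of $F$ is closed, and (a) holds with $e=(1,1)$ and $\tau=1$. We have $\Lambda(v)=\{-v_1-v_2\}$ for $v\in\mathbb R_+^2$ and $\Lambda(v)=\emptyset$ otherwise. Both (5.3) and (5.4) fail, so (c) cannot be dropped.

**Example 5.12** (transitivity and strong minimality).

(i) Let $X=\mathbb R$, $F(x)=\{(x,-x)\}$ and $\mathcal K\equiv\{k\in\mathbb R^2:\max\{k_1,k_2\}\ge0\}$. Proposition 3.5 applies. The vector $w^*=(1,0)$ is a limiting normal to $H(0)$ at $0$, but $\Lambda(w^*)=\{-1\}$. Thus Theorem 5.5(ii) fails without transitivity.

(ii) Let $X=Y=\mathbb R^2$ be Euclidean, $\mathcal K\equiv\mathbb R_+\times\{0\}$ and $F(x)=\{x,\ x+(0,\|x\|^2)\}$. Only $x=0$ satisfies $F(x)\preccurlyeq_u^{\mathcal K}F(0)$, so $0$ is minimal. Conditions (a)–(c) hold with $e=(1,0)$ and $\tau=1$. Both branches of $F$ are smooth with the identity as derivative at $0$, so $\Lambda(v)\subseteq\{-v\}$. Hence (5.3) and (5.4) fail, and strong minimality cannot be replaced by minimality in Theorem 5.3.

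## 6. Conclusions

The rule of [12] for the upper relation is the zero-growth case of a coderivative rule valid under linear growth along a ray. For positive growth, a compactness condition and a convex hull are needed, and the growth constant is a sharp bound for the coderivative elements. The same mean value inequality gives prescribed multipliers under calmness and a rule for weakly minimal solutions that does not differentiate the domination map. We have not decided whether, for the lower relation in Theorem 5.8, the Lipschitz assumption can be reduced to estimates at the single point $\bar x$.
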